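# Naïve Bayes Model Averaging Asymptotically Dominates Feature Selection in ROC Area

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash and Cooper (2004) showed how to average exactly over the $2^N$ feature sets of a naïve Bayes classifier, and observed that the average consistently had a larger ROC area than the most probable feature set. We ask whether such an advantage can be guaranteed for each generating distribution separately. For binary, conditionally independent features whose probabilities stay away from 0 and 1, we prove an asymptotic guarantee. With $m$ training records, the expected ROC area of the average is at least that of the selected model minus $o(1)$. This holds uniformly over distributions with $N\le m^3$ features, and over all $N$ when the classes have equal size. The gain can be nearly maximal, with ROC area near 1 for averaging and near $1/2$ for selection, and we compute the exact relative efficiency of the two methods. The Bayesian posterior is a boundary case: raising it to a power $\eta$ preserves the guarantee if and only if $\eta\ge1$. Rare features, or one hidden variable, can reverse the comparison completely.

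**Keywords:** Bayesian model averaging, feature selection, naïve Bayes classifiers, ROC area, over-fitting

## 1. Introduction

A naïve Bayes classifier with $N$ candidate features can be built on any of $2^N$ feature sets. One may select the set of highest posterior probability, or average the predictions of all of them. Dash and Cooper (2004) showed that the average is itself a naïve network, computable in linear time. They called it the *naïve model averaging* (NMA) classifier, and compared it with the *single naïve network* (SNN) obtained by selection. NMA had a significantly larger ROC area in 159 of their 160 experimental configurations.

The usual justification for averaging (Madigan and Raftery, 1994) holds in expectation over the prior, so it allows averaging to lose badly on particular distributions. Domingos (2000) argued that such losses should be expected. The likelihood is exponentially sensitive to noise, and he predicted that the resulting over-fitting would grow with the number of models averaged. We therefore ask whether an adversary, free to choose both the distribution and the number of features, can make NMA lose to SNN.

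Earlier comparisons do not answer this question. Hong and Preston (2012) give conditions under which averaged and post-selection predictions are asymptotically equivalent. Le and Clarke (2022) give conditions, in regression, under which an average is asymptotically as good as each of its components. Peng and Yang (2022), Xu and Zhang (2022) and Cui and Yang (2026) compare the squared-error risks of the best average and the best single model. Our comparison concerns the two classifiers that the posterior actually produces, and it is uniform over distributions of growing dimension. We know of no earlier guarantee of this kind.

The closest work in method is that of Donoho and Jin (2008). They study thresholded Gaussian features through the first two moments of the feature weights, and we adopt this viewpoint. Treating an average as a smoothed threshold is also standard (Hjort and Claeskens, 2003).

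We make four contributions: (1) we prove that NMA asymptotically never loses to SNN (Theorem 1); (2) we compute its gain on weak features exactly (Theorem 2); (3) we show that flattening the posterior by any power less than one destroys the guarantee (Theorem 3); and (4) we show that none of our three assumptions can be dropped (Theorem 4).

Section 2 defines the classifiers and states the results we use. Section 3 proves the comparison, Section 4 establishes its limits, and Section 5 discusses what remains open.

## 2. Previous Results

This section fixes the setting and recalls the form of the model average.

### 2.1 Assumptions and Notation

The class $C$ and the features $F_1,\dots,F_N$ take values in $\{0,1\}$, and $p_{ic}=P(F_i=1\mid C=c)$. The training set $D$ consists of $m=m_0+m_1$ independent complete records, of which $m_c$ are drawn from class $c$.

**Assumption 1 (Naïve generating distribution)** *The features are independent given $C$.*

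**Assumption 2 (No rare values)** *For a fixed $\kappa\in(0,1/2)$, all $p_{ic}$ and $m_c/m$ lie in $[\kappa,1-\kappa]$.*

**Assumption 3 (Dimension)** *Either $N\le m^3$ or $m_0=m_1$.*

Nothing is assumed about the number or strength of the relevant features. Unless stated otherwise, limits are taken as $m\to\infty$. Asymptotic notation is uniform over features and distributions, and depends only on $\kappa$ and the exponent $\eta$ defined below. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2 Averaging and Selecting over Naïve Structures

We use the priors of Dash and Cooper's experiments: uniform over structures, and uniform (K2) over parameters. Consider one feature and drop its index. Let $A_c$ count the records of class $c$ in which it equals 1, and let $A=A_0+A_1$. The log posterior odds of the arc $C\to F$ are

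$$u=\log\frac{\Lambda(A_0,m_0)\,\Lambda(A_1,m_1)}{\Lambda(A,m)},\qquad \Lambda(a,n)=\frac{a!\,(n-a)!}{(n+1)!}.\tag{1}$$

If each structure $S$ is weighted in proportion to $P(S\mid D)^\eta$, the arcs are independent and this arc has probability

$$w_\eta(u)=\frac1{1+e^{-\eta u}}\quad(0<\eta<\infty),\qquad w_\infty(u)=\mathbf 1\{u>0\}.$$

As in Equation 19 of Dash and Cooper (2004), the average is then the naïve network with parameters

$$\theta_c=(1-w_\eta(u))\,\frac{A+1}{m+2}+w_\eta(u)\,\frac{A_c+1}{m_c+2}.\tag{2}$$

**NMA is the case $\eta=1$, and SNN is the case $\eta=\infty$.** The classifier ranks feature vectors by $\sum_i b_{i\eta}F_i$, where $b_\eta=\operatorname{logit}\theta_1-\operatorname{logit}\theta_0$.

**Definition 1 (Expected ROC area)** *Let $F^{(0)}$ and $F^{(1)}$ be independent test vectors from the two classes. Put $Y_i=F_i^{(1)}-F_i^{(0)}$ and $T_\eta=\sum_i b_{i\eta}Y_i$. Then*

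$$R_\eta=P(T_\eta>0)+\tfrac12P(T_\eta=0),$$

*where the probability is over both the training set and the test vectors.*

For each feature let $\Delta=p_1-p_0=EY$ and $\psi=\operatorname{logit}p_1-\operatorname{logit}p_0$. Then $P(Y=1)=e^\psi P(Y=-1)$. Throughout Section 3 we relabel feature values so that $\Delta\ge0$.

### 2.3 Tools from Probability

We use two normal approximations.

*Binomial coupling* (Komlós, Major and Tusnády, 1975; their empirical-process theorem evaluated at $p$). There are absolute constants $K_1,K_2,K_3>0$ such that a Binomial$(n,p)$ variable $A$ can be coupled with a standard normal $\xi$ so that, for all $x>0$,

$$P\big(|A-np-\sqrt{np(1-p)}\,\xi|>K_1\log n+x\big)\le K_2e^{-K_3x}.$$

*Berry–Esseen inequality* (Petrov, 1975). Let the $Z_i$ be independent with total variance $V$. The distribution function of their standardized sum is within $O(V^{-3/2}\sum_iE|Z_i|^3)$ of $\Phi$.

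We also use an elementary *reflection identity*. Suppose an involution of the sample space negates $f$ and multiplies the probability, or density, of an outcome by $e^{-\ell}$. Pairing each outcome with its image gives

$$Ef=E[f\tanh(\ell/2)].\tag{3}$$

## 3. Model Averaging versus Model Selection

Under Assumption 1, $T_\eta$ is a sum of independent terms. We show that, to first order, averaging never lowers the mean of a term and never raises its variance. We then convert this into a statement about ROC area.

### 3.1 A Single Gaussian Feature

Fix $L>0$ and put $t=\sqrt{2L}$. Let $\zeta=\delta+\xi$, where $\delta\ge0$ and $\xi$ is standard normal. Define

$$g_\eta(z)=z\,w_\eta(z^2/2-L),\qquad G_\eta=E\,g_\eta(\zeta),\qquad Q_\eta=E\,g_\eta(\zeta)^2.$$

Each $g_\eta$ is odd and nondecreasing, and $g_\infty$ is hard thresholding at $t$. Since $w_\eta\ge w_\infty/2$ and $|\zeta|$ is stochastically increasing in $\delta$,

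$$Q_\eta\ge E\,g_\eta(\xi)^2,\qquad Q_\eta\ge \tfrac14Q_\infty\ge \tfrac12t\phi(t),\qquad E|g_\eta(\zeta)|\ge\phi(t).\tag{4}$$

Nondecreasing functions of $|\zeta|$ are nonnegatively correlated. Together with (3), this gives

$$\delta^2P(|\zeta|>t)\le Q_\infty,\qquad G_\eta=E\big[|g_\eta(\zeta)|\tanh(\delta|\zeta|)\big]=\Omega\big(\min\{\delta,1\}\,E|g_\eta(\zeta)|\big).\tag{5}$$

**Lemma 1** *Fix $0<\eta<\infty$. Let $L\to\infty$ and $\delta/t\to\alpha\in[0,\infty]$, and put $\beta=\max\{1-\alpha,0\}/\eta$. Then*

$$\frac{G_\eta}{G_\infty}\to\Gamma(1+\beta)\Gamma(1-\beta),\qquad \frac{Q_\eta}{Q_\infty}\to\Gamma(1+\beta)\Gamma(2-\beta).$$

*The first limit assumes $\delta>0$ and is read as $\infty$ if $\beta\ge1$. The second is read as $\infty$ if $\beta\ge2$.*

**Proof:** Fold the integrals defining $G_\eta$ and $Q_\eta$ onto $z>0$ and substitute $y=z^2/2-L$. Up to positive factors that do not depend on $\eta$, they become

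$$I_{j,\eta}=\int_{-L}^\infty w_\eta(y)^j\,e^{-y}f_j(y)\,dy,\qquad j=1,2,$$

where $z=\sqrt{t^2+2y}$ and

$$f_1(y)=\frac{\sinh\delta z}{\sinh\delta t},\qquad f_2(y)=\frac{z\cosh\delta z}{t\cosh\delta t}.$$

The derivative of $\log f_j$ with respect to $z$ lies between $\delta\tanh\delta z$ and $\delta+1/z$. For $z<t$ we have $f_j\le2e^{\delta(z-t)}$. Since $z-t\le y/t$,

$$f_j(y)\le e^{(\delta/t+1/t^2)y}\quad(y\ge0),\qquad f_j(y)\le2e^{\delta y/t}\quad(y<0).\tag{6}$$

Suppose first that $\alpha<1$. Then $f_j(y)\to e^{\alpha y}$ pointwise. For $\alpha>0$ this holds because $\delta t\to\infty$ and $\delta(z-t)\to\alpha y$, and for $\alpha=0$ it follows from the derivative bound. By (6) and dominated convergence, $I_{j,\infty}\to1/(1-\alpha)$.

If $\beta<j$, then (6) and $w_\eta(y)\le\min\{1,e^{\eta y}\}$ give dominated convergence for $I_{j,\eta}$ too. With $x=e^{\eta y}$,

$$\frac{I_{j,\eta}}{I_{j,\infty}}\to(1-\alpha)\int_{\mathbb R}w_\eta(y)^je^{-(1-\alpha)y}dy=\beta\int_0^\infty\frac{x^{j-\beta-1}}{(1+x)^j}\,dx=\Gamma(1+\beta)\Gamma(j-\beta).$$

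If $\beta\ge j$, the limiting integral diverges and Fatou's lemma applies.

Now suppose that $\alpha\ge1$. By (6), the range $y<0$ contributes $O(1)$ to $I_{j,\eta}$. Let $\nu$ be the measure on $[0,\infty)$ with density $e^{-y}f_j(y)$. This density equals 1 at zero, and its logarithmic derivative is at least $-o(1)$ on every bounded interval. Hence, for each fixed $k>1$,

$$(1-o(1))\,k\le\nu[0,k]\le(1/k+o(1))\,\nu[0,k^2].$$

The total mass $I_{j,\infty}$ therefore diverges, and its share in any bounded interval vanishes. Since $w_\eta(y)\to1$ as $y\to\infty$, the ratio tends to 1. $\square$

**Corollary 1** *Fix $1\le\eta<\infty$. As $L\to\infty$, uniformly in $\delta\ge0$,*

$$G_\eta\ge(1-o(1))G_\infty,\qquad Q_\eta\le(1+o(1))Q_\infty,\qquad \delta G_\infty\le(1+o(1))Q_\eta.$$

**Proof:** It suffices to consider sequences along which $\delta/t$ has a limit $\alpha\in[0,\infty]$. Then $0\le\beta\le1$. The first limit in Lemma 1 equals $\pi\beta/\sin\pi\beta\ge1$. The second is at most 1, because $\Gamma(1+\beta)\Gamma(2-\beta)$ is strictly log-convex and equals 1 at $\beta=0$ and $\beta=1$.

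For the last claim, (5) and the Cauchy–Schwarz inequality give $\delta G_\infty\le Q_\infty$. Also $|g_\infty|\le g_\infty^2/t$, so $\delta G_\infty\le\min\{1,\delta/t\}\,Q_\infty$. Finally, $\Gamma(1+\beta)\Gamma(2-\beta)\ge1-\beta\ge\min\{1,\alpha\}$. $\square$

### 3.2 A Single Binary Feature

For a feature satisfying Assumption 2, let $\bar m=m_0m_1/m$, $\bar p=(m_0p_0+m_1p_1)/m$, $r=\bar p(1-\bar p)$ and $\hat p_c=A_c/m_c$. Put

$$s=(\bar mr)^{-1/2},\qquad \delta=\frac{\Delta}{sr},\qquad z=\frac{\hat p_1-\hat p_0}{sr},\qquad L=\tfrac12\log\frac{\bar m}{2\pi r}.$$

Thus $z$ is a two-sample test statistic with mean $\delta$. We have $s=\Theta(m^{-1/2})$, $\phi(t)=\Theta(m^{-1/2})$ and $t\sim\sqrt{\log m}$. Call the feature *weak* if $\delta\le\log m$, and *strong* otherwise. Let $\epsilon=m^{-1/2}\log^5m$.

**Lemma 2** *Fix $\eta\in(0,\infty]$. There are a standard normal $\xi$ and an event $\mathcal E$, whose complement has negligible probability, such that the following hold on $\mathcal E$ for large $m$.*

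*(a) For a strong feature, $\hat p_c-p_c=o(1)$ and $1-w_\eta(u)$ is negligible.*

*(b) For a weak feature, $\zeta=\delta+\xi$ satisfies $|\zeta|=O(\log m)$, $|z-\zeta|\le\epsilon$ and*

$$g_\eta(\zeta-\epsilon)\le b_\eta/s\le g_\eta(\zeta+\epsilon).\tag{7}$$

*Moreover, $u>0$ implies $|\zeta|>t-\epsilon$.*

**Proof:** Couple $A_0,A_1$ with independent standard normals $\xi_0,\xi_1$. Let $\mathcal E$ be the event that both coupling errors are at most $\log^2m$ and $|\xi_0|,|\xi_1|\le\log^{2/3}m$. On $\mathcal E$ we have $\hat p_c-p_c=O(m^{-1/2}\log^{2/3}m)$ and

$$\hat p_1-\hat p_0=\Delta+\sigma\xi+O(m^{-1}\log^2m),\qquad \sigma^2=\sum_c\frac{p_c(1-p_c)}{m_c},$$

where $\xi$ is a standard normal linear combination of $\xi_0$ and $\xi_1$. With $\hat p=A/m$, Stirling's formula turns (1) into

$$u=\sum_cm_c\,\mathrm{KL}(\hat p_c\|\hat p)+\tfrac12\log\frac{2\pi\,\hat p_0(1-\hat p_0)\,\hat p_1(1-\hat p_1)}{\bar m\,\hat p(1-\hat p)}+O(1/m).\tag{8}$$

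For a strong feature, $\hat p_1-\hat p_0\ge\Delta/2$. Pinsker's inequality then gives $u=\Omega(\log^2m)$, which proves (a).

For a weak feature, each of $p_c,\hat p_c,\hat p,\theta_c$ is within $O(m^{-1/2}\log m)$ of $\bar p$. Hence $z=\zeta+O(m^{-1/2}\log^2m)$. Put $\epsilon'=m^{-1/2}\log^3m$. Taylor expansion in (8) and the mean value theorem for the logit give

$$u=\zeta^2/2-L+O(\epsilon'),\qquad b_\eta/s=w_\eta(u)\,(\zeta+O(\epsilon')).$$

Let $\eta<\infty$ and write $w=w_\eta(\zeta^2/2-L)$. Because $\log w_\eta$ is $\eta$-Lipschitz, $b_\eta/s=g_\eta(\zeta)+O(w\epsilon'\log m)$. For the same reason, $g_\eta'\ge w/2$ on $[\zeta-\epsilon,\zeta+\epsilon]$. These two facts give (7).

If $u>0$, then $|\zeta|\ge t-O(\epsilon')$ and $b_\infty/s=\zeta+O(\epsilon')$. If $u\le0$, then $|\zeta|\le t+O(\epsilon')$ and $b_\infty=0$. Since $\epsilon'=o(\epsilon)$, this gives (7) for $\eta=\infty$, and also the last assertion. $\square$

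The error $\epsilon$ matters only for extremely weak features. Call a feature *irregular* if $\delta<m^{-2/5}$ and $m_0\ne m_1$, and *regular* otherwise.

**Lemma 3** *Fix $\eta\in(0,\infty]$.*

*(a) For a strong feature, $E(b_\eta-\psi)^2=O(1/m)=o(\psi^2)$ and $E|b_\eta|^3=O(Eb_\eta^2)$.*

*(b) For a weak feature, $Eb_\eta^2=(1+o(1))s^2Q_\eta=\Omega(m^{-3/2})$ and $E|b_\eta|^3=o(Eb_\eta^2)$. Also $\Delta^2P(u>0)=O(Eb_\infty^2)$.*

*(c) For a regular weak feature, $Eb_\eta=(1+o(1))\,sG_\eta$.*

*(d) For an irregular feature and $\eta\ge1$, $|\Delta\,Eb_\eta|=O(m^{-23/10}\log^2m)$.*

**Proof:** Always $|b_\eta|\le2\log(m+1)$, so the complement of $\mathcal E$ contributes negligibly to these moments.

(a) On $\mathcal E$, $b_\eta$ is bounded and $b_\eta-\psi=O(|\hat p_0-p_0|+|\hat p_1-p_1|+1/m)$. Also $\psi^2=\Omega(m^{-1}\log^2m)$.

(b) Within distance $\log m$ of $\delta$, the densities of $\zeta\pm\epsilon$ and $\zeta$ have ratio $1+O(\epsilon\log m)$. So whenever $0\le f(x)\le1+x^2$,

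$$Ef(\zeta\pm\epsilon)=(1+O(\epsilon\log m))\,Ef(\zeta)+\text{negligible}.\tag{9}$$

Apply this to the positive and negative parts of $g_\eta$ and to their squares. By (7),

$$Eb_\eta^2=(1+o(1))s^2Q_\eta,\qquad Eb_\eta=s\big[G_\eta+O(\epsilon\log m)\,E|g_\eta(\zeta)|\big],\tag{10}$$

where the lower bounds (4) absorb the negligible terms. The third-moment bound holds because $b_\eta=O(s\log m)$ on $\mathcal E$. The last claim follows from the last assertion of Lemma 2, together with (9) and (5).

(c) For $\delta\ge m^{-2/5}$, combine (10) with (5). Otherwise $m_0=m_1$. Exchanging $A_0$ and $A_1$ then negates $b_\eta$, and $b_\eta z\ge0$. By (3),

$$Eb_\eta=E\big[|b_\eta|\tanh(\psi|A_1-A_0|/2)\big],\qquad \psi|A_1-A_0|/2=(1+o(1))\,\delta|z|.\tag{11}$$

On $\mathcal E$ the argument of $\tanh$ is $o(1)$, and the complement contributes $\delta$ times a negligible quantity. Thus $Eb_\eta=(1+o(1))\,\delta E|b_\eta z|$.

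Apply Lemma 2(b) and (9) to $xg_\eta(x)$ on each half-line. This gives $E|b_\eta z|=(1+o(1))\,sE|\zeta g_\eta(\zeta)|$, where the last expectation is at least $Q_\eta$. Linearizing $\tanh$ in (5) gives $G_\eta=(1+o(1))\,\delta E|\zeta g_\eta(\zeta)|$, and (c) follows.

(d) For $\eta\ge1$ we have $w_\eta(y)e^{-y}\le\min\{1,e^{-y}\}$. The substitution of Lemma 1 gives

$$E|g_\eta(\zeta)|=2e^{-\delta^2/2}\phi(t)\int_{-L}^\infty w_\eta(y)e^{-y}\cosh\big(\delta\sqrt{t^2+2y}\big)\,dy=O(m^{-1/2}\log m).$$

By (5), $G_\eta=O(m^{-2/5}\log m)\,E|g_\eta(\zeta)|$. Then (10) gives $|Eb_\eta|=O(m^{-7/5}\log^2m)$, while $\Delta=O(m^{-9/10})$. $\square$

### 3.3 The Uniform Guarantee

**Theorem 1** *Fix $1\le\eta<\infty$. There is a sequence $\tau_m\to0$, depending only on $\kappa$ and $\eta$, such that under Assumptions 1–3*

$$R_\eta\ge R_\infty-\tau_m.$$

*In particular, the expected ROC area of NMA is at least that of SNN minus $\tau_m$.*

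**Proof:** Take any sequence of instances with $m\to\infty$. It suffices to find a subsequence on which $R_\eta\ge R_\infty-o(1)$.

Let $\mu_{i\eta}$ and $v_{i\eta}$ be the mean and variance of $b_{i\eta}Y_i$. Suppressing $i$,

$$\mu_\eta=\Delta\,Eb_\eta,\qquad v_\eta=\operatorname{Var}(Y)\,Eb_\eta^2+\Delta^2\operatorname{Var}(b_\eta),\qquad \operatorname{Var}(Y)\ge\kappa.$$

By Lemma 3, a strong feature has mean $(1+o(1))\Delta\psi$ and variance $(1+o(1))\psi^2\operatorname{Var}(Y)$ for both classifiers. A weak feature has

$$v_\eta=(2+o(1))\,rs^2Q_\eta\qquad\text{and, if regular,}\qquad \mu_\eta=(1+o(1))\,rs^2\delta G_\eta.\tag{12}$$

Corollary 1 and (4) now give

$$\begin{aligned}
(\tfrac14-o(1))\,v_{i\infty}&\le v_{i\eta}\le(1+o(1))\,v_{i\infty}&&\text{for all features},\\
\mu_{i\eta}&\ge(1-o(1))\,\mu_{i\infty}\ge0&&\text{for regular features},\\
\mu_{i\infty}&\le(\tfrac12+o(1))\,v_{i\eta}&&\text{for regular weak features}.
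\end{aligned}\tag{13}$$

Let $\mathcal S$, $\mathcal W$ and $\mathcal I\subseteq\mathcal W$ be the sets of strong, weak and irregular features. Put $V=\sum_iv_{i\infty}$ and $V_{\mathcal W}=\sum_{\mathcal W}v_{i\infty}$. Assumption 3 gives $|\mathcal I|\le m^3$, and Lemma 3(b) gives $V_{\mathcal W}=\Omega(|\mathcal I|m^{-3/2})$. By Lemma 3(d),

$$\sum_{\mathcal I}\big(|\mu_{i\eta}|+|\mu_{i\infty}|\big)=O(m^{-1/20}\log^2m)\sqrt{V_{\mathcal W}}.\tag{14}$$

*Case 1: $V\to\infty$.* The third-moment bounds make the Berry–Esseen error $o(1)$ for both classifiers. Put $x=V^{-1/2}\sum_{i\notin\mathcal I}\mu_{i\infty}\ge0$. By (13) and (14),

$$R_\infty=\Phi(x)+o(1),\qquad R_\eta\ge\Phi\big((1-o(1))x\big)-o(1)=\Phi(x)-o(1).$$

In the remaining cases $V$ is bounded. Then $N=O(m^{3/2})$, $\sum_{\mathcal S}\psi_i^2=O(1)$ and $|\mathcal S|=O(m/\log^2m)$. Define

$$T^*=\sum_{\mathcal S}\psi_iY_i.$$

This is the log likelihood ratio of $Y_{\mathcal S}$ against $-Y_{\mathcal S}$, so $P(T^*=x)=e^xP(T^*=-x)$. By Lemma 3(a), the sum $\sum_{\mathcal S}(b_{i\eta}-\psi_i)Y_i$ has variance $O(|\mathcal S|/m)$ and mean $o(\sum_{\mathcal S}\psi_i^2)$. Therefore, for both classifiers,

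$$E\Big|\sum_{\mathcal S}b_{i\eta}Y_i-T^*\Big|\to0.\tag{15}$$

*Case 2: $V$ is bounded and $V_{\mathcal W}\to v>0$.* By (13) and (14), we may pass to a subsequence on which $\sum_{\mathcal W}v_{i\eta}\to v'$ and $\sum_{\mathcal W}\mu_{i\infty}\to\mu$, where

$$v/4\le v'\le v,\qquad 0\le\mu\le v'/2,\qquad \sum_{\mathcal W}\mu_{i\eta}\ge\mu-o(1).$$

Define $\Psi(a)=E\,\Phi\big((T^*+\mu)/\sqrt a\big)$. Apply the Berry–Esseen inequality to the weak features, conditionally on the strong ones, and then use (15). This gives

$$R_\infty=\Psi(v)+o(1),\qquad R_\eta\ge\Psi(v')-o(1).$$

It remains to show that $\Psi$ is nonincreasing on $[v',v]$. We have

$$-2a^{3/2}\,\Psi'(a)=E\big[(T^*+\mu)\,\phi\big((T^*+\mu)/\sqrt a\big)\big].$$

Split the factor $T^*+\mu$ into its two terms. The term $\mu$ contributes a nonnegative amount. In the other term, the values $T^*=x$ and $T^*=-x$, for $x>0$, together contribute

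$$x\,P(T^*=-x)\,\phi\big((\mu-x)/\sqrt a\big)\,\big(e^{x(1-2\mu/a)}-1\big).$$

This is nonnegative because $a\ge v'\ge2\mu$.

*Case 3: $V$ is bounded and $V_{\mathcal W}\to0$.* Here the weak features may still decide ties, so they cannot simply be discarded. We compare both classifiers with

$$R^*=\tfrac12+\tfrac12E|\tanh(T^*/2)|.$$

Given $D$, the score $T_\infty$ is an odd function of the $Y_i$ that are strong or selected. The log likelihood ratio of these variables against their negatives is $T^*+T^\circ$, where $T^\circ=\sum_{\mathcal W}\mathbf 1\{u_i>0\}\psi_iY_i$. By Lemma 3(b), $T^\circ$ has mean and variance $O(V_{\mathcal W})$. Hence (3) gives

$$R_\infty\le\tfrac12+\tfrac12E|\tanh((T^*+T^\circ)/2)|\le R^*+o(1).$$

For $R_\eta$, we bound each weak term below by a symmetric variable $U_i$. There are two kinds of weak feature.

- If $\delta_i<\epsilon$, multiply $Y_i$ by an independent random sign and let $U_i$ be the resulting term. By convexity, the total Kullback–Leibler divergence caused by these changes is at most $\sum_{\delta_i<\epsilon}\psi_i\Delta_i=O(N\epsilon^2/m)=o(1)$. So they change $R_\eta$ by $o(1)$.
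- If $\delta_i\ge\epsilon$, write $Y_i=J_i+(1-J_i)Y_i'$, with $J_i$ Bernoulli$(\Delta_i)$ and $Y_i'$ symmetric, independent of each other and of the data. Put $U_i=J_is_ig_\eta(\xi_i)+(1-J_i)b_{i\eta}Y_i'$, which is symmetric. By (7), $b_{i\eta}Y_i\ge U_i$ on $\mathcal E_i$.

We take the couplings independent across features. All the events $\mathcal E_i$ hold with probability $1-o(1)$, since $N=O(m^{3/2})$. The sum $U=\sum_{\mathcal W}U_i$ is symmetric and independent of the strong features. By (4), (12) and (13), $EU^2=O(V_{\mathcal W})$.

Let $T'=\sum_{\mathcal S}b_{i\eta}Y_i+U$. Applying (3) to the involution that negates $Y_{\mathcal S}$ and $U$, we obtain

$$R_\eta\ge\tfrac12+\tfrac12E\big[\operatorname{sgn}(T')\tanh(T^*/2)\big]-o(1).$$

Whenever $T'$ and $T^*$ differ in sign, $|\tanh(T^*/2)|\le|T'-T^*|/2$. Therefore

$$R_\eta\ge R^*-\tfrac12E|T'-T^*|-o(1)=R^*-o(1),$$

by (15).

Every sequence has a subsequence that falls under one of the three cases. $\square$

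The theorem also covers records sampled i.i.d. with random labels, provided $P(C=1)\in[\kappa,1-\kappa]$ and $N\le m^3$. One conditions on the labels and applies it with $\kappa/2$.

### 3.4 The Size of the Gain

**Theorem 2** *Under Assumptions 1 and 2, let all features have the same probabilities, with $\delta\ge1$ and $\delta/\sqrt{\log m}\to\alpha\in[0,1)$. For every $x>0$ one can choose $N\le m^{3/2+o(1)}$ so that*

$$R_\infty\to\Phi(x),\qquad R_1\to\Phi\big(x\sqrt{\operatorname{eff}(\alpha)}\big),\qquad \operatorname{eff}(\alpha)=\frac{\pi(1-\alpha)}{\alpha\sin\pi\alpha},$$

*where $\operatorname{eff}(0)=\infty$. In particular, $R_1-R_\infty$ can be arbitrarily close to $1/2$.*

**Proof:** Let $\mu_\eta$ and $v_\eta$ be the common mean and variance of the terms, and take $N=\lceil x^2v_\infty/\mu_\infty^2\rceil$. Since $v_\infty/\mu_\infty^2\ge\kappa/\Delta^2\to\infty$, we have $N\mu_\infty^2/v_\infty\to x^2$.

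By (13), $\mu_\infty=O(v_\infty)$, so $Nv_\infty$ and $Nv_1$ are bounded away from zero. Lemma 3(b) and the Berry–Esseen inequality give $R_\eta=\Phi(\mu_\eta\sqrt{N/v_\eta})+o(1)$ for $\eta\in\{1,\infty\}$. By (12) and Lemma 1 with $\beta=1-\alpha$,

$$\frac{\mu_1^2/v_1}{\mu_\infty^2/v_\infty}\to\frac{\Gamma(1+\beta)\,\Gamma(1-\beta)^2}{\Gamma(2-\beta)}=\operatorname{eff}(\alpha).$$

Finally, $Q_\infty=O(\log m)\,E|g_\infty(\zeta)|=O(G_\infty\log m)$ by (5). Hence $N=O(m\log^2m/Q_\infty)=O(m^{3/2}\log^2m)$. $\square$

In this regime, selection needs $\operatorname{eff}(\alpha)$ times as many features to match the ROC area of averaging. For features at half the selection threshold the factor is exactly $\pi$, and an ROC area of 0.75 for SNN becomes about 0.88 for NMA. Table 1 gives other values. Its entry $\pi/4$ also occurs in comparisons of soft and hard decisions on Gaussian channels (Alvarado et al., 2014).

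| Strength $\alpha$ relative to threshold | Ratio of means | Ratio of variances | Efficiency |
|---|---|---|---|
| $0$ | $\infty$ | $1$ | $\infty$ |
| $1/4$ | $3.33$ | $0.83$ | $13.3$ |
| $1/2$ | $\pi/2$ | $\pi/4$ | $\pi$ |
| $3/4$ | $1.11$ | $0.83$ | $1.48$ |
| $\ge1$ | $1$ | $1$ | $1$ |

Table 1: Limiting contribution of one feature to the NMA score, relative to SNN.

## 4. Tests of the Assumptions

In this section we remove the hypotheses of Theorem 1 one at a time. Each construction uses *anchor* features, which have $(p_0,p_1)=(\kappa,1-\kappa)$ and are independent of all other features given $C$. By Lemma 3(a), the mean $\mu^*_\eta$ of an anchor's term tends to a constant $\mu^*>0$ that does not depend on $\eta$.

### 4.1 Flattened Posteriors versus Selection

Flattening the posterior has been proposed as a way to improve model averages (Boullé, 2007; Grünwald, 2012). In the present setting, every power $\eta<1$ forfeits the guarantee.

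**Theorem 3** *For every $x>0$ there are instances satisfying Assumptions 1–3 on which $R_\infty\to\Phi(x)$ and, for every $0<\eta<\infty$,*

$$R_\eta\to\Phi\big(x/\sqrt{\lambda_\eta}\big),\qquad \lambda_\eta=\Gamma(1+1/\eta)\,\Gamma(2-1/\eta),$$

*where $\lambda_\eta=\infty$ for $\eta\le1/2$. Consequently, the conclusion of Theorem 1 holds if and only if $\eta\ge1$.*

**Proof:** Take $M=m^2$ features with $p_0=p_1=1/2$. Their terms have mean zero and a common variance $v_\eta$. By Lemmas 1 and 3(b), $v_\eta/v_\infty\to\lambda_\eta$ and $Mv_\infty\to\infty$.

Add $\lceil x\sqrt{Mv_\infty}/\mu^*\rceil$ anchors. They contribute mean $(x+o(1))\sqrt{Mv_\infty}$ and variance $o(Mv_\infty)$. The Berry–Esseen inequality gives the stated limits. The strict log-convexity used in Corollary 1 shows that $\lambda_\eta>1$ whenever $\eta<1$. $\square$

### 4.2 Hidden Variables, Rare Features and Unequal Classes

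**Theorem 4** *Let $\tau>0$, and let $m$ be even and sufficiently large. If any one of Assumptions 1–3 is dropped, there is an instance satisfying the other two with $R_\infty>1-\tau$ and $R_1<1/2+\tau$.*

**Proof:** *Without Assumption 1.* Let $m_0=m_1$. In each record, let a hidden variable $H$ be uniform on $[-1,1]$ and independent of $C$. Take $M$ features that, given $H$, are independent Bernoulli$(1/2+\gamma H)$. Add $\lceil a\gamma^2M\rceil$ anchors, with $a>0$ chosen below.

Given the hidden values in the training set, the expected weight of one of the $M$ features is a polynomial in the $m$ success probabilities. It is symmetric within each class and changes sign when the classes are exchanged. For fixed $m$ it therefore equals

$$\gamma\chi_\eta(\bar H_1-\bar H_0)+O(\gamma^2).$$

Here $\bar H_c$ is the training mean of $H$ in class $c$, and $\chi_\eta=\lim_{\Delta\to0}Eb_\eta/\Delta$ for a feature with probabilities $1/2\pm\Delta/2$. By (11), $\chi_\eta>0$. Lemmas 1 and 3(c) hold for arbitrarily small $\delta>0$, so $\chi_1/\chi_\infty\to\infty$ as $m\to\infty$.

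For fixed $m$, let $M\to\infty$ and then $\gamma\to0$. The law of large numbers, applied conditionally on the hidden values, gives

$$\frac{T_\eta}{\gamma^2M}\to a\mu^*_\eta+\chi_\eta X,\qquad X=(H^{(1)}-H^{(0)})(\bar H_1-\bar H_0),$$

where $H^{(0)}$ and $H^{(1)}$ belong to the test vectors. The law of $X$ is continuous, and $\sqrt m\,X$ has a continuous symmetric limit as $m\to\infty$. With $a=\sqrt{\chi_1\chi_\infty/m}$, the limiting ROC areas tend to 1 for SNN and to $1/2$ for NMA.

*Without Assumption 2.* Fix $m$ with $m_0=m_1$. Take $M$ independent features with $p_0=p_1=p$, whose terms have variance $v_\eta>0$. Add $\lceil x\sqrt{Mv_\infty}/\mu^*_\infty\rceil$ anchors. As $M\to\infty$, the central limit theorem gives

$$R_\infty\to\Phi(x),\qquad R_1\to\Phi\Big(x\,\frac{\mu^*_1}{\mu^*_\infty}\sqrt{v_\infty/v_1}\Big).$$

If $A\le1$, then (1) gives $e^u\le2(m+1)/(m/2+1)^2<1$. So $Eb_\infty^2=O(p^2)$ as $p\to0$. But $b_1\ne0$ when $A=1$, so $Eb_1^2=\Omega(p)$. Hence $v_\infty/v_1\to0$. Choose $x$ large and then $p$ small.

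*Without Assumption 3.* Fix $m_0\ne m_1$. Let $B_\eta(p)=Eb_\eta$ for a feature with $p_0=p_1=p$. This is a polynomial in $p$. When $A=0$, we have $u<0$ and $1/(m_0+2)\ne1/(m_1+2)$, so $B_\infty(0)=0\ne B_1(0)$.

Thus $B_1$ is not a multiple of $B_\infty$. There are therefore $q_1,q_2\in(\kappa,1-\kappa)$ and real $a_1,a_2$ with

$$\sum_ja_jB_\infty(q_j)=0,\qquad \sum_ja_jB_1(q_j)=-1.$$

For $j=1,2$, take $M$ conditionally independent features with $(p_0,p_1)=(q_j,q_j+\gamma a_j)$. Add $\lceil\gamma^{3/2}M\rceil$ anchors. As $M\to\infty$,

$$T_\infty/M\to\gamma^{3/2}\mu^*_\infty+O(\gamma^2),\qquad T_1/M\to-\gamma+O(\gamma^{3/2}).$$

For small $\gamma>0$, this gives $R_\infty\to1$ and $R_1\to0$. $\square$

## 5. Discussion

Under Assumptions 1–3, the exponential sensitivity of the likelihood costs the model average nothing, to first order, relative to selection. The average gives some weight to irrelevant features that selection discards, and it shrinks those that selection admits by chance. For the Bayesian posterior these two effects cancel exactly:

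$$\int_{-\infty}^{\infty}\frac{e^{-y}}{(1+e^{-y})^2}\,dy=\int_0^\infty e^{-y}\,dy.$$

The average therefore collects extra signal from weak features without collecting extra noise. Theorems 3 and 4 show that over-fitting of the kind Domingos described does occur once the posterior is flattened, the features are rare, or the features share a hidden cause.

The guarantee has limits. It concerns expected ROC area, and our proof gives no rate for $\tau_m$. The gains in Theorem 2 arise when the number of features grows with $m$. Dash and Cooper's comparison used at most 160 variables and generating networks that need not be naïve, so their experiments are not instances of our theorems.

Open problems include finding the largest $N$ for which the guarantee survives unequal class sizes, and extending it to features with more than two states. It would also be useful to know which structure priors, if any, give a similar guarantee for Dash and Cooper's larger classes $\mathcal L_k^\pi$, where many parent sets compete at each node.
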